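# Tracking Minimum Multiway Cuts on Dynamic Graphs: The Randomized Competitive Ratio Lies Between $\log^{3/2-o(1)}N$ and $\log^2N$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study semi-supervised clustering of a graph with $N$ nodes whose nonnegative edge weights and labeled nodes change arbitrarily over time. An online algorithm pays the weight of its cut at each instant, plus one unit for each node that it relabels. For any number of clusters, we give a randomized algorithm that is $O(\log^2N)$-competitive against an oblivious adversary. Up to an additive term independent of the sequence, its expected cut weight is within a constant factor of the total offline cost. We also show that every randomized algorithm has competitive ratio $\Omega(\log^{3/2}N/(\log\log N)^{7/2})$, even for two clusters on a path. Both results concern the cost of not knowing the future. The algorithm solves a linear program of exponential size and does not run in polynomial time.

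## 1. INTRODUCTION

A clustering of an evolving network should fit the current graph and should change little over time [1, 2]. Berger, Dittrich, and Matz [3] pursue these goals by locally re-solving a total variation (TV) relaxation of the minimum multiway cut problem. They give a condition under which a single such problem is solved exactly. This leaves open how good a whole sequence of clusterings can be when each one must be chosen before the next graph is seen. We measure this against the best sequence in hindsight.

The problem is a metrical task system [4] with $K^N$ states, where $K$ is the number of clusters. The general bound for such systems [5] gives competitive ratio $O(N^2\log^2K)$, and convex function chasing [6] gives ratios linear in the dimension. For two clusters on a path, the problem contains the task system on $N-1$ equally spaced points of a line. There, the best earlier bounds we know are $O(\log^2N)$ [5] and $\Omega(\log N)$ [7]. Related competitive algorithms exist for balanced partitioning of a ring [8] and for center-based clustering [9, 10].

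We prove that the ratio $O(\log^2N)$ is achievable on arbitrary graph sequences with any number of clusters. We also raise the lower bound to $\log^{3/2-o(1)}N$, which applies to task systems on the line as well. Together, these results determine the optimal ratio up to a factor $\log^{1/2+o(1)}N$.

The upper bound passes to a Bayesian problem by the minimax theorem, as in [11]. It uses balls of random radius [12, 13] as partitions of unity, in the spirit of [14], and arguments modeled on Doob's upcrossing inequality. The new ingredient is a function that stays Lipschitz for a fluctuating posterior metric while moving very little. The lower bound uses the recursion and the escape prices of [7]. Its new ingredient is a realization of that recursion on a line.

## 2. TV BASED TRACKING

### Problem formulation

Let $\mathcal V=\{1,\dots,N\}$ and $N,K\ge2$. At time $t$ the algorithm receives symmetric weights $W^t_{ij}\ge0$ and disjoint label sets $\mathcal L^t_1,\dots,\mathcal L^t_K\subset\mathcal V$. It then chooses $\sigma_t:\mathcal V\to\{1,\dots,K\}$ with $\sigma_t=k$ on $\mathcal L^t_k$. Its costs are
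$$\mathrm{CUT}=\sum_t\sum_{i<j}W^t_{ij}\,1[\sigma_t(i)\ne\sigma_t(j)],\qquad \mathrm{MOV}=\sum_{t\ge2}|\{i:\sigma_t(i)\ne\sigma_{t-1}(i)\}|.$$
Any other positive price per relabeling can be absorbed into the weights. Let OPT be the offline minimum of $\mathrm{CUT}+\mathrm{MOV}$.

The input sequence is fixed independently of the algorithm's random choices. An algorithm is $\rho$-competitive if its expected total cost is at most $\rho\,\mathrm{OPT}$ plus a term independent of the sequence. The symbols $\lesssim$, $\asymp$, and $C$ refer to absolute constants.

**Theorem 1.** *There is a randomized online algorithm, with no restriction on running time, that satisfies on every input sequence*
$$\mathbb E\,\mathrm{CUT}\lesssim \mathrm{OPT}+KN,\qquad \mathbb E\,\mathrm{MOV}\lesssim(\mathrm{OPT}+KN)\log^2N.$$

**Theorem 2.** *Every randomized online algorithm has competitive ratio $\Omega(\log^{3/2}N/(\log\log N)^{7/2})$. This holds even if all graphs are weightings of one path whose two ends are the only labeled nodes.*

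Theorem 2 is proved in Section 3. We first derive Theorem 1 from a statement about a finite game.

### A finite game

Let $U$ consist of $\mathcal V$ and two terminals with fixed labels 0 and 1. Put $n=N+2$ and $\omega=n^{-2}$. In each of $T$ rounds, a pair $(a_t,b_t)\in U^2$ is requested and acts as an edge of weight $\omega$. Let opt be the offline optimum of this two-cluster instance.

A *rule* outputs vectors $y_0,\dots,y_T\in[0,1]^U$ that agree with the labels of the terminals, where $y_t$ depends only on the first $t$ requests.

**Theorem 3.** *Let $H=\lceil\log_2(nT)\rceil$. There is a deterministic rule such that, for every request sequence,*
$$H^2\omega\sum_t|y_t(a_t)-y_t(b_t)|+\sum_t\|y_t-y_{t-1}\|_1\le CH^2(\mathrm{opt}+n).\tag{1}$$

The proof is in the Appendix. Such a rule can be found by a finite linear program. The bound also holds for shorter sequences, which can be padded with pairs $(a,a)$.

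### Fusing nearby values

To remove the dependence on the horizon, we need to ignore requests between nodes with nearly equal values. Let $\tau=1/(4n)$ and define TV denoising on the complete graph by
$$F(y)=\arg\min_x\ \tfrac12\|x-y\|_2^2+\tau\sum_{a<b}|x_a-x_b|.$$

**Lemma 1.** *If $x=F(y)$ and $x'=F(y')$, then*
$$\|x-y\|_\infty\le\tfrac14,\qquad |x_a-x_b|\le(|y_a-y_b|-2\tau)_+,\qquad\|x-x'\|_1\le\|y-y'\|_1.$$

*Proof.* Optimality gives $x_a=y_a-\tau\sum_bg_{ab}$, where $g_{ab}=-g_{ba}$ is a subgradient of $|\cdot|$ at $x_a-x_b$. The first bound follows.

If $x_a>x_b$, then $g_{ab}=1$ and $g_{ac}\ge g_{bc}$ for all other $c$. This gives the second bound.

The third is the standard contraction argument, cf. [15]. Let $S=\{a:x_a>x'_a\}$. For $a\in S$ and $b\notin S$ we have $g_{ab}\ge g'_{ab}$. Summing over $S$ gives $\|(x-x')_+\|_1\le\|(y-y')_+\|_1$. Now exchange $y$ and $y'$ and add. ∎

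### Cluster updates

Algorithm 1 handles two clusters and arbitrary weights on $U$. It uses the rule of Theorem 3 with $T=C_1n^4$, for a large integer constant $C_1$.

---

**Algorithm 1** Tracking two clusters

Draw $\vartheta$ uniformly from $[1/3,2/3]$. Maintain the rule's current vector $y$, the vector $x=F(y)$, and a counter for each pair, initially zero. On receiving $W^t$:

1. Run a clock for one time unit. The counter of each pair with $x_a\ne x_b$ grows at rate $W^t_{ab}$.
2. Whenever such a pair has counter value $\omega$, reset the counter, submit the pair to the rule, and update $y$ and $x$. Restart the rule after every $T$ submissions.
3. Among the vectors $x$ met in this time unit, choose $x^t$ minimizing $\sum_{a<b}W^t_{ab}|x_a-x_b|$.
4. Output the labels $1[x^t_i>\vartheta]$.

---

*Proof of Theorem 1.* First consider Algorithm 1. Call the submissions between two restarts a phase.

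The optima of all phases sum to at most $2\,\mathrm{OPT}$. To see this, answer each submission made at time $t$ with the offline labeling of time $t$. Suppose it separates the pair. Then each portion of the counter was either paid for offline when it accumulated, or an endpoint has been relabeled since. One relabeling accounts for total weight at most $n\omega\le1$.

By Lemma 1, each submitted pair has $|y_a-y_b|>2\tau$ just before the rule answers. For a complete phase, (1) therefore gives
$$2\tau T\lesssim(n^2+H^2)(\mathrm{opt}+n).$$
For large $C_1$ this forces $\mathrm{opt}\ge n$, which pays for the restart and for the additive term in (1).

Let $S$ be the sum of $\omega|y_a-y_b|$ over all submissions, evaluated after each answer. Let $P$ be the total $\ell_1$ movement of $y$. Summing over phases gives
$$S\lesssim\mathrm{OPT}+n,\qquad P\lesssim(\mathrm{OPT}+n)\log^2n.$$

The TV of $x^t$ is at most the average TV of $x$ over the time unit. Charge each portion of a counter to the submission that empties it. By Lemma 1, the TVs of all the $x^t$ sum to at most $S+n\omega P+n^2\omega\lesssim\mathrm{OPT}+n$. Their total movement is at most $P$. Thresholding increases both quantities by at most a factor 3 in expectation.

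To enforce label sets, join each labeled node to its terminal with weight 2 plus its weighted degree, and overwrite any wrong output label. The new edge pays for all extra cut weight and relabelings.

For $K$ clusters we use isolating cuts [16]. For each $k$, track $\mathcal L_k^t$ against the union of the other label sets. These $K$ optima sum to at most $2\,\mathrm{OPT}$. Give each node the smallest $k$ whose run selects it, or label $K$ if there is none. This respects the label sets. Every resulting cut edge or relabeling also occurs in one of the runs. ∎

## 3. THE LOWER BOUND

### From a path to a line

Label the left end of a path 1 and the right end 2, and treat all labels other than 1 as 2. Regard the edges as consecutive integers. A *line algorithm* occupies one edge at each time and pays its weight plus the distance traveled. The clustering optimum is at most the line optimum.

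Conversely, any clustering algorithm yields a line algorithm. If the occupied edge is uncut, walk to the next cut edge, going right if its endpoints have label 1 and left otherwise. Consider the Hamming distance between $\sigma_t$ and the labeling that cuts only the occupied edge. Each step of the walk lowers it by one, so the total travel is at most $\mathrm{MOV}+N$. It therefore suffices to prove Theorem 2 for line algorithms.

### A recursive game

A *game* is a random sequence of rounds, each with a finite set of tokens. The first and last rounds have one token. Every token after the first round has a parent in the preceding round and is either active or idle. Its *progress* $\pi$ is the number of active tokens in its ancestry, including itself.

A player sees each round and then picks one of its tokens. She pays $\beta$ if that token is active, plus a prescribed *price* for the transition from her previous token.

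Fix a large integer $Q$ and put $m=Q^2$. Let $h$ be the largest integer with
$$3\sqrt h\,(1+1/(24Q))^h\le m/2,$$
so that $h\asymp Q\log Q$. Set
$$\beta=\sqrt h,\qquad L_w=(3m)^w,\qquad A_w=\beta L_w(1+1/(24Q))^w.$$
Then $3A_w\le mL_w/2$ for $w\le h$.

The game $\mathcal G_0$ is a single active step with price zero. The game $\mathcal G_{w+1}$ has two branches, built from *blocks* of progress $L_w$.

0. Each branch has a single token, active for $3L_w$ rounds. These rounds form three *plain* blocks, with all prices zero.
1. Repeat $m-3$ times: draw a fresh copy of $\mathcal G_w$ and run it on both branches simultaneously. All transitions, within or across branches, have the price of the corresponding transition in the copy.
2. Repeat at most $m$ times, stopping once the block counts differ by $Q$: choose a branch by a fair coin and run a fresh copy on it. The other branch keeps one idle token. Crossing between branches has price $3A_w$.
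3. Delete the leading branch, breaking ties arbitrarily, in one idle round with zero prices. Run fresh copies on the other branch until it has $3m$ blocks.

By induction, the last token of $\mathcal G_w$ has progress $L_w$, and all prices are at most $L_w$. For $w\ge1$, tokens in consecutive rounds differ in progress by at most $QL_{w-1}\le L_w/Q$.

**Lemma 2.** *Every player pays at least $A_w$ in expectation in $\mathcal G_w$, even if she may quit at any time by paying $3A_w$.*

*Proof.* This is clear for $w=0$. In $\mathcal G_{w+1}$, give each copy a share: $A_w$ in stages 1 and 3, and $A_w/2$ in stage 2.

Condition on the past before a copy, suppose that the player has not quit, and charge $3A_w$ for quitting during the copy. By induction she pays at least its share in expectation. In stage 1, this follows by forgetting her branch. In stage 2, her branch is chosen with probability $1/2$, and leaving it counts as quitting the copy.

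Let $Y$ be the difference of the block counts after stage 2. The shares sum to $(3m-3+|Y|/2)A_w\le4mA_w$. The rest of the quitting fee, $3A_{w+1}-3A_w$, therefore covers all shares after a quit.

If stage 2 uses $J$ coins, then $\mathbb EY^2=\mathbb EJ$. Also $Y^2+J\ge Q^2$ and $|Y|\le Q$, so $\mathbb E|Y|\ge Q/2$. The expected cost is at least $(3m+Q/8)A_w=A_{w+1}$. ∎

### Placing the game on a line

For an integer drift $v$, let $a(v)=1+\lfloor|v|/Q\rfloor$.

**Lemma 3.** *For $w\le h$ and every $v$, the tokens of $\mathcal G_w$ can be given integer positions $x$ online, starting at $0$ and ending at $vL_w$, such that:*

*(i) every token satisfies $|x-v\pi|\le a(v)L_w$;*

*(ii) every transition covers a distance at least its price;*

*(iii) along the ancestry of the last token, idle steps have length zero, and active steps have mean squared length at most*
$$E_w(v)=(1+2/Q^2)^w(v^2+Q^2)-Q^2.$$

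*Proof.* For $w=0$, take one step of size $v$. For the induction, write $L=L_w$ and $a=a(v)$.

On branch $s=\pm1$, use drift $v+sa$ in the first $m$ blocks, $v$ in the next $m$, and $v-sa$ in the last $m$. Each step of a plain block equals the drift. Place each copy by induction, starting where the previous block ended.

Since $|v|<Qa$, we have $a(v\pm a)\le2a$. Every token on branch $s$ therefore satisfies
$$\big|x-v\pi-sa\min(\pi,mL,3mL-\pi)\big|\le2aL.$$
This proves (i).

For (ii), only transitions across branches need checking. In stage 1, the prices vanish if $w=0$. Otherwise the distance is at least $6aL-|v|L/Q-4aL\ge L$. In stage 2, the distance is at least
$$2amL-|v|QL-4aL\ge(m-4)L\ge3A_w.$$

For (iii), plain blocks also obey the bound $E_w$. The mean squared step is thus at most $\frac13(E_w(v+a)+E_w(v)+E_w(v-a))$. This is at most $E_{w+1}(v)$, because $a^2\le2(1+v^2/Q^2)$. ∎

*Proof of Theorem 2.* Place $\mathcal G_h$ with drift zero, using the positions $[-L_h,L_h]$. In each round, give a position weight 0 if it holds an idle token, $\beta$ if it holds only active tokens, and $\beta+2N$ if it holds none.

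A visit to an empty position can be replaced by a visit to a token at no extra cost. By Lemmas 2 and 3(ii), every line algorithm pays at least $A_h$ in expectation.

Offline, follow the ancestry of the last token. Since $E_h(0)\le4h$, this costs at most $\beta L_h+2\sqrt hL_h=3\beta L_h$. The game starts and ends at 0, so independent repetitions make any additive term negligible. The competitive ratio is at least
$$\frac{A_h}{3\beta L_h}\asymp\frac{Q^2}{\sqrt h}\asymp\frac{Q^{3/2}}{\sqrt{\log Q}}.$$
Choose the largest $Q$ with $2L_h+2\le N$. Then $\log N\asymp Q\log^2Q$, and the theorem follows. ∎

## 4. CONCLUSIONS

Minimum multiway cuts can be tracked on arbitrary dynamic graphs with randomized competitive ratio $O(\log^2N)$, and $O(\log N)$ is impossible even on a path. We have not determined the exact exponent between $3/2$ and $2$. We also leave open whether the ratio $O(\log^2N)$ can be reached in polynomial time.

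## Appendix: Proof of Theorem 3

### The posterior metric

The rules form a compact convex set, and the left side of (1) is convex and continuous in the rule. By the minimax theorem, it suffices to fix a distribution on request sequences and to prove (1) in expectation. We may use a randomized rule, since averaging it does not increase the cost.

Fix optimal labelings $\sigma^*_t$ for every sequence. Let $X=U\times\{1,\dots,T\}$ and $M=|X|$, so that $M\le2^H<2M$. The *copy* $(i,t)$ of vertex $i$ carries the random label $\sigma_t^*(i)$. Let $d(c,c')$ be the probability that $c$ and $c'$ have different labels, given the information revealed so far. This is a pseudometric bounded by 1, and each distance is a martingale.

Put $r_j=2^{-j}$, $p=3H$, and $\varepsilon=\varepsilon_0/H$ for a small absolute constant $\varepsilon_0\le1/8$.

We reveal each request slowly, through yes/no questions. For each question, take a martingale in $[0,1]$ that starts at the current probability of "yes", has steps at most $\varepsilon r_H$, and almost surely stops at 0 or 1. Sample it conditioned on the true answer and reveal it step by step. Its value is the posterior probability of "yes". Hence no distance changes by more than $\varepsilon r_H$ in such an *information step*.

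Between requests $t$ and $t+1$ there is a *switch step*. It reveals nothing and changes the current copy of each vertex $i$ from $(i,t)$ to $(i,t+1)$.

We write $\delta$ for the change in one step. All martingale estimates are made for a bounded number of steps and extended by monotone convergence.

### Soft balls

Let $\zeta\in[0,1]$ have distribution function $s^p$. For $\rho>0$ and real $s$, define
$$\phi_0(\rho,s)=\Pr(\zeta s<\rho),\quad \phi_1(\rho,s)=\mathbb E(\rho-\zeta s)_+,\quad \phi_2(\rho,s)=\tfrac12\mathbb E(\rho-\zeta s)_+^2.$$
For $k=1,2$, the function $\phi_k$ is jointly convex, with $\partial_\rho\phi_k=\phi_{k-1}$ and $|\partial_s\phi_k|\le\phi_{k-1}$.

For $s\ge\rho$ we have $\phi_0=(\rho/s)^p$, $\phi_1=\rho\phi_0/(p+1)$, and $\phi_2=\rho\phi_1/(p+2)$. For $s\le\rho$ we have $\phi_0=1$, $\phi_1\ge\rho/(p+1)$, and $2\phi_2=\phi_1^2+s^2\operatorname{Var}\zeta$, where $\operatorname{Var}\zeta\le(p+1)^{-2}$. Hence $\ln\phi_0$ and $\ln\phi_1$ are $(p+1)/\rho$-Lipschitz in $s$, and
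$$\phi_2\asymp\phi_1^2+\rho\phi_1/p\qquad(s\ge0).\tag{2}$$

For $x\in\mathbb R^X$ and $1\le j<H$, put $Z(\rho)=\sum_c\phi_1(\rho,x_c)$ and
$$\kappa_j(x)_c=\frac1{r_j}\int_{r_j}^{2r_j}\frac{\phi_1(\rho,x_c)}{Z(\rho)}d\rho,\qquad w_j(x)_c=\int_{r_j}^{2r_j}\frac{\phi_0(\rho,x_c)}{Z(\rho)}d\rho.$$
Then $\kappa_j(x)$ is a probability vector, and the formulas above give three properties.

- **(P1)** Changing $x$ by at most $3\varepsilon r_j$ in $\ell_\infty$ changes each entry of $\kappa_j$ and $w_j$ by a factor at most $e^4$.
- **(P2)** The derivative of $r_j\kappa_j$ in direction $g$ has $\ell_1$ norm at most $2\sum_zw_j(x)_z|g_z|$.
- **(P3)** $\sum_{j=1}^J\|w_j(x)\|_1=\ln(Z(1)/Z(r_J))$. This is $O(H)$ if $x\ge0$ and $\min x\le r_J/2$.

### The rule

For $z,c,c'\in X$, let $\Delta(z,c,c')=d(c',z)-d(c,z)$. For each $0\le i<H$, keep a *register* $B_i(z,c,c')$, initially equal to $\Delta$. After each step, move it to the nearest point of $[\Delta-\varepsilon r_i,\Delta+\varepsilon r_i]$.

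For $u\in X$, define probability vectors $q_j^u$ from fine scales to coarse ones. Let $q_H^u$ be the point mass at $u$. For $j=H-1,\dots,0$, set
$$f_j^u(z)=\sum_{i=j}^{H-1}\sum_{c,c'}\mu_i(c)\mu_{i+1}(c')B_i(z,c,c'),\tag{3}$$
where $\mu_j$ is the point mass at $z$ and $\mu_i=q_i^u$ for $i>j$. If $j\ge1$, put $q_j^u=\kappa_j(f_j^u)$.

With $\Delta$ in place of $B_i$, the sum (3) telescopes to $d(u,z)$, whatever the intermediate distributions are. This has two consequences. First,
$$|f_j^u(z)-d(u,z)|\le2\varepsilon r_j.\tag{4}$$
Second, replacing the distributions $q_i$ by others $q_i'$ changes the error term in (4) by at most
$$3\varepsilon\ell,\qquad\text{where }\ \ell=\sum_{i=1}^Hr_i\|q_i-q_i'\|_1.\tag{5}$$

Let $z_0$ be a copy of terminal 0, and put $f(u)=f_0^u(z_0)$. For a vertex with current copy $u$, the rule outputs $2f(u)-\frac12$, clipped to $[0,1]$. By (4), the terminals receive the correct values.

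**Lemma 4.** *At all times, $|f(u)-f(v)|\lesssim d(u,v)+r_H$ for all $u,v\in X$.*

*Proof.* Put $D=d(u,v)$, and let $\ell$ compare $q^u$ with $q^v$. By (5), $\|f_j^u-f_j^v\|_\infty\le D+3\varepsilon\ell$ for all $j$.

Level $H$ and the levels with $r_j<2D$ contribute at most $2r_H+8D$ to $\ell$. For the other levels, integrate (P2) along the segment from $f_j^u$ to $f_j^v$. By (4) and (P1), we may evaluate $w_j$ on the segment from $d(u,\cdot)$ to $d(v,\cdot)$ instead, at the loss of a constant factor. There (P3) applies, so
$$\ell\le CH(D+3\varepsilon\ell)+8D+2r_H.$$
For small $\varepsilon_0$ this gives $\ell\lesssim HD+r_H$, and the claim follows. ∎

We have $Mr_H\le1$. Lemma 4 therefore bounds the expected request cost, and the expected movement in switch steps, by $O(\mathbb E\,\mathrm{opt}+1)$. It remains to bound the movement in information steps.

### Movement of the registers

For a nonnegative adapted scalar or vector process $a$, let $\operatorname{up}(a)=\|a_{\rm initial}\|_1+\sum\|(\delta a)_+\|_1$. Call the register $B_i(z,c,c')$ *short* when $d(c,c')\le16r_i$. Factors multiplying an increment are evaluated before the step.

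**Lemma 5.** *For each register $B=B_i(z,c,c')$ and each such scalar process $a$,*
$$\mathbb E\sum a\,1_{\rm short}|\delta B|\lesssim\frac{r_i}{\varepsilon}\,\mathbb E\operatorname{up}(a),\qquad \mathbb E\sum|\delta B|\lesssim\frac1{\varepsilon r_i}.$$

*Proof.* Let $R=17r_i$. Let $\chi(0)=\chi'(0)=0$, with $\chi''=1/R$ on $[-R,R]$ and $\chi''=0$ elsewhere. Then
$$Y=\chi(B)+\chi'(B)(\Delta-B)$$
lies between $-\varepsilon r_i$ and $|\Delta|\le d(c,c')$. Its derivative in $B$ is $\chi''(B)(\Delta-B)$.

A moving register approaches $\Delta$ and stays at distance at least $\varepsilon r_i$ from it. If it is short, it stays in $[-R,R]$ during the step. Thus
$$\delta Y\ge\chi'(B)\,\delta\Delta+\frac{\varepsilon r_i}R1_{\rm short}|\delta B|.$$

Start from any given time, wait until the register is short, and sum this inequality from then on. Both $\Delta$ and $d(c,c')$ are martingales. The conditional expectation of all remaining terms $1_{\rm short}|\delta B|$ is therefore $O(r_i/\varepsilon)$. Applying this to each increase of $a$ proves the first bound.

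For the second bound take $R=2$, so that $B$ always lies in $[-R,R]$. ∎

### Slowly changing bounds on the weights

Fix a vertex with current copy $u$, and let $x=d(u,\cdot)$. Let $v$ be the distance between its old and new copies in a switch step, and zero in an information step. Put $V=1+\mathbb E\sum v$. Thus $V-1$ is the expected number of offline relabelings of this vertex.

**Lemma 6.** *There are nonnegative adapted vectors $\hat\kappa_j,\hat w_j$, for $1\le j<H$, such that at all times*
$$\kappa_j(x)\lesssim\hat\kappa_j,\qquad w_j(x)\lesssim\hat w_j,\qquad\|\hat\kappa_j\|_1\lesssim1,\qquad\sum_j\|\hat w_j\|_1\lesssim H,$$
*and*
$$\sum_jr_j\,\mathbb E\operatorname{up}(\hat\kappa_j)\lesssim HV,\qquad\sum_jr_j\,\mathbb E\operatorname{up}(\hat w_j)\lesssim H^2V.$$

*Proof.* **Radii.** For $-H\le l\le H$, define $\theta_l$ by $Z(\theta_l)=2^l$. The function $Z$ is convex, $Z(0)=0$, and $\max(\rho,M(\rho-1))\le Z(\rho)\le M\rho$. Hence
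$$2^{-2H}\le\theta_{-H}\le r_H,\qquad1\le\theta_H\le3,\qquad\theta_l\le\theta_{l+1}\le2\theta_l.$$

By joint convexity of $\phi_1$, the radius $\theta_l$ is concave in $x$. It is also 1-Lipschitz in $\ell_\infty$. Its conditional expected increment is therefore at most $v$. For bounded predictable coefficients $h\ge-C$, writing $h=(h+C)-C$ gives
$$\mathbb E\sum h\,\delta\theta_l\le\mathbb E\sum(h+C)v+3C.\tag{6}$$

With $\theta_{-H-1}=0$, define
$$G_l=\sum_{k\le l}2^{k-l}(\theta_k-\theta_{k-1}).$$
Then $2^{-4H}\le G_l\le\theta_l$ and $G_{l+1}\ge G_l/2$. Moreover,
$$\sum_{l:\theta_l\le R}G_l\le2R,\qquad 2^{-l}\sum_c\phi_2(\theta_l,x_c)=2^{-l}\int_0^{\theta_l}Z\le G_l.\tag{7}$$

We use one pathwise inequality twice. Let $\gamma$ be differentiable and convex, with Bregman divergence $D_\gamma$. Let $\hat s$ be the value of a process $s$ at its latest reset, where the initial time counts as a reset. Telescoping gives
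$$\sum_{\text{later resets}}D_\gamma(\hat s_{\rm new},\hat s_{\rm old})\le\gamma(s_{\rm final})-\gamma(s_{\rm initial})-\sum\langle\nabla\gamma(\hat s),\delta s\rangle.\tag{8}$$

**Epochs.** For each $l$, start a new epoch whenever $G_l$ or $\theta_l$ differs by a factor greater than 2 from its value $\hat G_l$ or $\hat\theta_l$ at the start of the current epoch.

Apply (8) with $\gamma(G,\theta)=G\ln G+G\ln(G/\theta)$, which is bounded for $0<G\le\theta\le3$. Its divergence is
$$\psi(G,\hat G)+\psi(G,\hat G\theta/\hat\theta),\qquad\psi(a,b)=a\ln(a/b)-a+b.$$
At a new epoch, the arguments of one of these two terms differ by a factor at least $\sqrt2$. The divergence is then $\gtrsim G_l$.

Sum (8) over $l$. Put $g_l=2+\ln(\hat G_l^2/\hat\theta_l)$ for $l\le H$, and $g_l=0$ for $l>H$. The coefficient of $\delta\theta_l$ on the right side is
$$h_l=\hat G_l/\hat\theta_l+\sum_{k\ge0}2^{-k}(g_{l+k+1}-g_{l+k}).$$
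The bounds on $G_l$ and $\theta_l$ give $-CH\le g_l\le C$ and $g_{l+1}-g_l\ge-C$. Hence $h_l$ is bounded below by a constant, and $\sum_lh_l\le O(H)$ by telescoping. By (6),
$$\mathbb E\sum_l\sum_{\text{epoch starts}}G_l\lesssim HV.\tag{9}$$

**Individual points.** For each pair $(l,c)$, store the values $\hat\phi_1^{lc},\hat\phi_2^{lc}$ of $\phi_1(\theta_l,x_c)$ and $\phi_2(\theta_l,x_c)$. Reset them at every epoch start of $l$, and whenever $\phi_2$ differs from its stored value by a factor greater than 2. By (2), both stored values stay within constant factors of the current ones. In particular,
$$\sum_c\hat\phi_1^{lc}\lesssim Z(\theta_l)=2^l.\tag{10}$$

Apply (8) with $\gamma=\phi_2$, sum over $c$, and divide by $2^l$. The conditional mean of $\delta x_c$ is at most $v$ in absolute value. So (6), (7), and (10) bound the expected right side by $O(V)$.

The divergence of $s\mapsto s_+^2/2$ is at least $(s_+-\hat s_+)^2/2$. By the triangle inequality in $L^2(\zeta)$, the divergence of $\phi_2$ is at least $(\phi_2^{1/2}-\hat\phi_2^{1/2})^2$. This is $\gtrsim\phi_2$ at a reset within an epoch. Resets at epoch starts are covered by (7) and (9). Therefore
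$$\mathbb E\sum_{l,c}\sum_{\rm resets}2^{-l}\phi_2(\theta_l,x_c)\lesssim HV.\tag{11}$$

**The bounds.** Let $I_j=\{l:r_j/2\le\hat\theta_l\le8r_j\}$, and set
$$\hat\kappa_j(c)=r_j^{-1}\sum_{l\in I_j}2^{-l}\hat\phi_2^{lc},\qquad\hat w_j(c)=\sum_{l\in I_j}2^{-l}\hat\phi_1^{lc}.$$
Each $\rho\in[r_j,2r_j]$ lies in an interval $(\theta_{l-1},\theta_l]$ with $l\in I_j$ and $Z(\rho)\ge2^{l-1}$. Integrating $\phi_1$ and $\phi_0$ up to $\theta_l$ proves the two entrywise bounds.

Each $l$ lies in at most five sets $I_j$. The bounds on the norms thus follow from (7) and (10).

A summand can increase only at a reset, and by at most its new value. For $l\in I_j$, (2) gives $r_j\phi_1\lesssim H\phi_2$. Both bounds on $\operatorname{up}$ now follow from (11). ∎

### Completing the proof

Keep the same vertex, and write $\kappa_j=\kappa_j(x)$ and $w_j=w_j(x)$. Let $\kappa_H=\hat\kappa_H$ be the point mass at the current copy, so that $r_H\operatorname{up}(\hat\kappa_H)\le r_HT\le1$. Let $w_0=\hat w_0$ be the point mass at $z_0$. For $0\le j\le i<H$, define
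$$P_{ji}(z,c,c')=\begin{cases}w_j(z)\,\kappa_i(c)\,\kappa_{i+1}(c'),&i>j,\\ w_j(z)\,1[c=z]\,\kappa_{j+1}(c'),&i=j.\end{cases}$$

In one information step, put
$$R_j=\sum_{i=j}^{H-1}\sum_{z,c,c'}P_{ji}|\delta B_i|,\qquad \ell=\sum_ir_i\|\delta q_i^u\|_1.$$
In (3), first update the registers and then the distributions. The point mass $q_H^u$ does not change. By (4), (5), and (P1),
$$\sum_zw_j(z)|\delta f_j^u(z)|\le CR_j+3\varepsilon\ell\|w_j\|_1.$$
Both the old and the new $f_j^u$ lie within $3\varepsilon r_j$ of $x$. Hence (P1)–(P3) give $\ell\le C\sum_{j\ge1}R_j+C\varepsilon H\ell$. For small $\varepsilon_0$ we conclude that
$$|\delta f(u)|\lesssim R_0+\varepsilon\sum_{j\ge1}R_j.\tag{12}$$

If a register is not short, then $x_c>8r_i$ or $x_{c'}>8r_i$. Its weight $P_{ji}$ is then $\lesssim H4^{-p}\le HM^{-6}$. There are at most $H^2M^3$ terms, so by Lemma 5 they contribute $O(1)$ in expectation over all steps.

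For short registers, replace $P_{ji}$ by the corresponding product $\hat P_{ji}$ of hatted vectors, at the loss of a constant factor. The increase of a product is at most the sum of the increases of its factors, each multiplied by the new values of the others. Lemma 6 therefore gives
$$\sum_ir_i\,\mathbb E\operatorname{up}(\hat P_{0i})\lesssim HV$$
and
$$\sum_{1\le j\le i}r_i\,\mathbb E\operatorname{up}(\hat P_{ji})\lesssim\sum_{j\ge1}r_j\,\mathbb E\operatorname{up}(\hat w_j)+H\sum_ir_i\,\mathbb E\operatorname{up}(\hat\kappa_i)\lesssim H^2V.$$

By Lemma 5 and (12), the expected movement of this vertex in information steps is
$$O(HV/\varepsilon+H^2V)=O(H^2V).$$
The values $V$ of all vertices sum to at most $n+\mathbb E\,\mathrm{opt}$. This proves (1) in expectation, and hence Theorem 3. ∎

## REFERENCES

[1] D. Chakrabarti, R. Kumar, and A. Tomkins. Evolutionary Clustering. In *Proc. ACM SIGKDD*, 2006.

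[2] Y. Chi, X. Song, D. Zhou, K. Hino, and B. L. Tseng. Evolutionary Spectral Clustering by Incorporating Temporal Smoothness. In *Proc. ACM SIGKDD*, 2007.

[3] P. Berger, T. Dittrich, and G. Matz. Clustering on Dynamic Graphs Based on Total Variation.

[4] A. Borodin, N. Linial, and M. Saks. An Optimal On-Line Algorithm for Metrical Task System. *J. ACM*, 39(4), 1992.

[5] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical Task Systems on Trees via Mirror Descent and Unfair Gluing. In *Proc. SODA*, 2019.

[6] M. Sellke. Chasing Convex Bodies Optimally. In *Proc. SODA*, 2020.

[7] S. Bubeck, C. Coester, and Y. Rabani. The Randomized $k$-Server Conjecture Is False! In *Proc. STOC*, 2023. arXiv:2211.05753.

[8] H. Räcke, S. Schmid, and R. Zabrodin. Polylog-Competitive Algorithms for Dynamic Balanced Graph Partitioning for Ring Demands. arXiv:2304.10350, 2023.

[9] N. Buchbinder, R. Levin, and Y. Yang. Competitively Consistent Clustering. arXiv:2508.10800, 2025.

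[10] C. Coester, Y. Huang, and M. Mitzenmacher. Competitive Online Clustering with Movement Cost. arXiv:2610.22824, 2026.

[11] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit Convex Optimization: $\sqrt T$ Regret in One Dimension. In *Proc. COLT*, 2015.

[12] G. Călinescu, H. Karloff, and Y. Rabani. Approximation Algorithms for the 0-Extension Problem. In *Proc. SODA*, 2001.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.

[14] J. R. Lee and A. Naor. Extending Lipschitz Functions via Random Metric Partitions. *Invent. Math.*, 160, 2005.

[15] M. G. Crandall and L. Tartar. Some Relations Between Nonexpansive and Order Preserving Mappings. *Proc. Amer. Math. Soc.*, 78(3), 1980.

[16] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The Complexity of Multiterminal Cuts. *SIAM J. Comput.*, 23(4), 1994.
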